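# The Price of an Overspecified Rank in Regularized Double Core Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double core tensor (DCOT) factorization, like other regularized Tucker models, can be fitted with a generous working rank, leaving penalties on the cores and factor matrices to remove the excess. We determine how much of it they can remove. Consider a tensor of order $N\ge3$, side $I$ and Tucker rank $r\ge2$, observed in Gaussian noise and fitted with working rank $R\ge2r$ and ridge-penalized cores. The worst-case squared error of the best convex spectral penalty on the factors has order $IR+rR^{N-1}$, against $Ir+r^N$ when the rank is known. For matrices there is no such loss. The lower bound holds even if the penalty is chosen with knowledge of the signal. It extends to Schatten quasi-norms and, under fixed tuning, to SCAD, MCP and log-determinant penalties. The trace norm penalty of DCOT attains it. The other DCOT penalty, a ridge on the Kronecker product of the factors, has error independent of $R$ for well-conditioned signals, but unbounded error at rank two.

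**Keywords:** Double core tensor factorization, Tucker rank, overparameterization, regularization, lower bounds

## 1 Introduction

The Tucker decomposition is a standard model for multiway data (Kolda and Bader, 2009). Its rank is rarely known. A common remedy is to choose a working rank that is certainly large enough and to penalize the size of the factors. For matrices this is well founded, since ridge penalties on two factors amount to a trace norm penalty on their product (Srebro et al., 2004).

Tarzanagh and Michailidis (2022) use this remedy in their DCOT model, whose core is the sum of a free tensor and a tensor with tied slices. Two of their formulations put ridge penalties on both cores. For images, following Chen et al. (2014), they take square factor matrices and penalize their trace norms, with the aim of avoiding the overfitting caused by a wrongly chosen rank. For recommender systems, they penalize the squared Frobenius norm of the Kronecker product of the factors. This raises a question: *does either penalty, or any other norm penalty on the factors, make the error depend on the true rank instead of the working rank?*

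The answer is negative for every order $N\ge3$. To fit a strong component with a small core, some factor must have a large singular value. Every slice through the corresponding direction can then be fitted using tiny singular values in the other modes, at almost no cost. For a matrix, such a slice is a vector that had to be estimated anyway. For a tensor, it has of order $IR+R^{N-1}$ parameters, nearly all of which fit noise. A penalty strong enough to prevent this also removes the weaker components of the signal.

The *main contributions* are as follows.

- **I.** We prove a lower bound of order $IR+rR^{N-1}$ on the squared error. One explicit signal defeats all convex spectral penalties simultaneously, and its condition number is polynomial in $R$ and independent of $I$. The result includes the ordinary Tucker model with one core.
- **II.** We show that the trace norm penalty attains this rate, with no logarithmic factor, no condition on the signal strength, and a tuning that does not involve $r$.
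- **III.** We show that the Kronecker penalty has error $O(I)$ for signals of bounded condition number, whatever the working rank. A polynomial condition number is therefore necessary in I. Under fixed tuning, the same penalty has unbounded error at rank two.

### 1.1 Related Literature

With known rank, the optimal error for Tucker estimation has order $Ir+r^N$ (Zhang and Xia, 2018; Han et al., 2022). Penalizing the rank itself, as in model selection (Birgé and Massart, 2001), retains this order when $r$ is unknown. Luo and Zhang (2024) study an overspecified rank without a penalty, and obtain errors governed by the dimension $IR+R^N$ of the working model.

A second line of work concerns convex penalties on the tensor itself. The sum of the trace norms of the unfoldings has error $O(rI^{N-1})$ (Tomioka et al., 2011); see also Raskutti et al. (2019). Mu et al. (2014) and Oymak et al. (2015) prove recovery lower bounds for sums of norms and contrast them with nonconvex formulations. These are the closest lower bounds we know. They rely on convexity in the tensor, and so do not apply to the penalties induced by a factorization.

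Factor penalties for the CP model were studied by Bazerque et al. (2013) and Fan et al. (2023), who identify induced quasi-norms; the latter also give generalization bounds. Tong et al. (2024) use trace norms of CP factors to learn a Tucker rank. For the matrix LASSO, Zhang (2026) shows that the recovery threshold at global minima does not depend on the working rank. We show that Tucker factorizations of order three or more have no comparable robustness. We are not aware of an earlier lower bound, or a sharp rate, for Tucker factor penalties.

Section 2 defines the estimator, Section 3 gives the lower bound, and Section 4 treats the two DCOT penalties. Section 5 concludes. All proofs are in the Appendices.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and trace norms, $\sigma_i$ for singular values in decreasing order, and $1$ for an identity operator. For matrices $M_1,\dots,M_N$, the bold letter $\mathbf M=M_1\otimes\cdots\otimes M_N$ acts by $\mathbf MS=S\times_1M_1\cdots\times_NM_N$. A tensor has *Tucker rank* at most $r$ if every unfolding $Z_{(n)}$ has rank at most $r$. It has *slice rank* at most $s$ if it is a sum of $s$ tensors, each with an unfolding of rank at most one (Tao, 2016). The positive constants $c,C$ depend only on $N$ and may change between lines.

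## 2 The Penalized DCOT Estimator

We observe $X=Z^*+E\in(\mathbb R^I)^{\otimes N}$, where $E$ has independent standard Gaussian entries. Other noise levels follow by rescaling. We use the Gaussian DCOT loss with complete data and no smoothing, which isolates the effect of the penalties.

**Definition 1 (DCOT estimator).** Fix a working rank $R\le I$, an orthogonal projection $P$ on $\mathbb R^R$, numbers $\lambda_1,\lambda_2>0$, and a penalty $J$ with values in $[0,\infty]$. Consider
$$
\|X-\mathbf U(G+H)\|^2+\lambda_1\|G\|^2+\lambda_2\|H\|^2+J(U_1,\dots,U_N) \tag{1}
$$
over $U_n\in\mathbb R^{I\times R}$ and cores $G,H\in(\mathbb R^R)^{\otimes N}$ with $H=H\times_NP$. A DCOT estimator is the tensor $\hat Z=\mathbf U(G+H)$ at a global minimizer with finite value.

If $P$ averages within subgroups, the constraint makes the slices of $H$ in each subgroup equal. All partitions in the experiments of Tarzanagh and Michailidis (2022) tie slices along one mode in this way. The choice $P=0$ gives a single core. Throughout, $\kappa>1$ is a number with
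$$
1+\lambda_1/\lambda_2\le\kappa^2. \tag{2}
$$

We consider two classes of penalties.

**Assumption A.** For a given $q\in(0,1]$, we have $J(U')\le J(U)$ whenever $\sum_{i\le l}\sigma_i(U'_n)^q\le\sum_{i\le l}\sigma_i(U_n)^q$ for all $n$ and $l$.

**Assumption B.** $J$ is finite, uniformly continuous, and invariant under $U_n\mapsto O_nU_n$ for orthogonal $O_n$.

### 2.1 Examples of Factor Penalties

The image and recommender formulations of DCOT use, respectively,
$$
J_{\rm tr}=\lambda_3\sum_n\|U_n\|_*,\qquad J_\otimes=\lambda_3\|\mathbf U\|^2=\lambda_3\prod_n\|U_n\|^2 .
$$
Both satisfy Assumption A. By Ky Fan's dominance principle, so does every nondecreasing function of unitarily invariant norms of the factors, including weight decay and norm constraints. The class also contains every function of the singular values that is convex in each factor, and the Schatten-$p$ penalties with $p\ge q$.

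Assumption B covers $\sum_{n,i}\varphi(\sigma_i(U_n))$ for uniformly continuous $\varphi\ge0$, such as SCAD, MCP and $\log(1+s^2)$. It also covers the group lasso on the columns of the factors.

### 2.2 Eliminating the Two Cores

Let $\Omega=(\lambda_1^{-1}1+\lambda_2^{-1}P)^{1/2}$, with eigenvalues $\omega_{N,1}\ge\dots\ge\omega_{N,R}$, and let $\omega_{n,i}=1$ for $n<N$. By (2), $\omega_{n,1}\le\kappa\,\omega_{n,R}$ in every mode. Put
$$
V_n=U_n\ \ (n<N),\qquad V_N=U_N\Omega,\qquad \rho_n=V_nV_n^\top,\qquad K=\rho_1\otimes\cdots\otimes\rho_N .
$$

**Lemma 2.** (i) For fixed factors and $Z\in\operatorname{ran}K$, the minimum of the first three terms of (1), over cores that produce $Z$, is
$$
\ell_K(Z)=\|X-Z\|^2+\langle Z,K^+Z\rangle .
$$
This function is minimized at $Z_K=K(1+K)^{-1}X$, with value $L(K)=\langle X,(1+K)^{-1}X\rangle$, and
$$
\ell_K(Z)\ge L(K)+\|Z-Z_K\|^2. \tag{3}
$$

(ii) Under Assumption A, let $\tilde J(V)$ be the value of $J$ at matrices with singular values $\sigma_i(V_n)/\omega_{n,i}$. Then $\tilde J(V)\le J(U)$, and the DCOT estimators are the tensors $\mathbf VS$ at minimizers of
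$$
\|X-\mathbf VS\|^2+\|S\|^2+\tilde J(V). \tag{4}
$$

**Remark 3.** Under Assumption A, the second core only reweights the singular values of one factor. In particular, the fitted tensor depends on the subgroups only through their number, $\operatorname{rank}P$.

## 3 A Lower Bound for Factor Penalties

Write
$$
D=IR+rR^{N-1},\qquad k=\max\{1,\lfloor r/2\rfloor\}.
$$

**Theorem 4 (Lower Bound).** Let $N\ge3$. There are constants $c,C_0,I_0>0$, depending only on $N$, such that the following holds for $I\ge I_0$ and $2\le 2r\le R\le I$.

(i) Let $r\ge2$, $q\in(0,1]$ and $\kappa>1$. Take
$$
Z^*=a\sum_{l=1}^ke_l^{\otimes N}+b\sum_{l=k+1}^{2k}e_l^{\otimes N},\qquad b=8C_0\sqrt{IR^N},\qquad a\ge(\kappa R)^{C_1}b,
$$
where $C_1$ depends only on $N$ and $q$. With probability at least $1-e^{-cD}$,
$$
\|\hat Z-Z^*\|^2\ge c\,(IR+rR^{N-1}) \tag{5}
$$
simultaneously for all $J$ satisfying Assumption A, all $P$, all $\lambda_1,\lambda_2$ satisfying (2), and all resulting DCOT estimators.

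(ii) Fix $P,\lambda_1,\lambda_2$ and a penalty satisfying Assumption B. Take $Z^*=a\sum_{l\le k}e_l^{\otimes N}$, with $a$ sufficiently large in terms of these choices and the dimensions. With probability at least $1-e^{-cD}$, (5) holds at every point where (1) is within $1$ of its infimum.

Both signals have Tucker rank at most $r$. Part (ii) allows approximate minimizers because a bounded penalty need not have an exact one.

**Remark 5.** Since (i) is simultaneous, it covers a penalty selected in any way from the data, or by an oracle who knows $Z^*$. By rotation invariance, the vectors $e_l$ may be replaced by any orthonormal vectors in each mode, so incoherence does not help. Some restriction such as (2) is natural: as $\lambda_1\to\infty$ the free core disappears, and the working rank in mode $N$ becomes $\operatorname{rank}P$.

## 4 Error Rates of the Two DCOT Penalties

The trace norm penalty matches the lower bound.

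**Theorem 6 (Trace Norm Penalty).** Let $J=J_{\rm tr}$ and $\lambda_1=1$, and let $Z^*$ have Tucker rank at most $r$, with $1\le r\le R$. For a constant $C_2$ depending only on $N$, take $\lambda_3=C_2\kappa R^{N-1}$ if $N\ge3$ and $\lambda_3=C_2\kappa I$ if $N=2$. With probability at least $1-e^{-I}$, every DCOT estimator satisfies
$$
\|\hat Z-Z^*\|^2\le
\begin{cases}C\,(IR+\kappa rR^{N-1}),&N\ge3,\\ C\kappa\, Ir,&N=2.\end{cases}
$$

Theorems 4 and 6 together give the following.

**Corollary 7 (Sharp Rate).** Let $N\ge3$, $4\le2r\le R\le I$, and let $I$ be sufficiently large in terms of $N$. Up to constants depending on $N$ and $\kappa$,
$$
\inf\ \sup_{Z^*}\ \operatorname{median}\|\hat Z-Z^*\|^2\asymp IR+rR^{N-1}.
$$
The supremum is over tensors of Tucker rank at most $r$. The infimum is over all rules that select a DCOT estimator subject to Assumption A and (2), possibly using both $X$ and $Z^*$.

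**Remark 8.** We compare this rate with earlier ones. Unpenalized least squares at rank $R$ has error $O(IR+R^N)$. The best penalty thus replaces $R$ by $r$ in one mode of the core, and saves nothing on the factors. If $R^{N-1}\le I$, it improves the worst case by at most a constant. For square factors, $R=I$, the rate is $rI^{N-1}$, which the convex method of Tomioka et al. (2011) already achieves.

The Kronecker penalty behaves differently. For $Z^*\ne0$, define the condition number $\chi=\|Z^*\|/s$, where $s$ is the smallest nonzero singular value among the unfoldings of $Z^*$.

**Theorem 9 (Kronecker Penalty).** Let $J=J_\otimes$ and $N\ge2$.

(i) Take $\lambda_1=1$ and $\lambda_3=C_3\kappa^2I$, where $C_3$ depends only on $N$. If $Z^*\neq0$ has Tucker rank at most $R$, then with probability at least $1-e^{-I}$ every DCOT estimator satisfies
$$
\|\hat Z-Z^*\|^2\le C(\kappa\chi^N)^{2N+2}\,I .
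$$

(ii) Fix any $\lambda_1,\lambda_2,\lambda_3,b>0$, and let $Z^*=ae_1^{\otimes N}+be_2^{\otimes N}$. As $a\to\infty$, with probability tending to one, every DCOT estimator satisfies $\|\hat Z-Z^*\|>b/2$.

For fixed $\kappa$, part (i) gives the optimal order $I$ on all rank-one tensors, at every working rank. It also gives error $O(I\sqrt R)$ when $\chi\le R^{1/(4N(N+1))}$. Hence Theorem 4(i) needs both $r\ge2$ and a condition number growing polynomially in $R$. Since $b$ is arbitrary in part (ii), a strong component can mask another that lies arbitrarily far above the noise.

## 5 Conclusion

Norm penalties on the factors compensate for an overspecified rank in matrix factorization, but not in Tucker or DCOT factorization of higher order. Their best worst-case rate is $IR+rR^{N-1}$, and the trace norm attains it. The Kronecker penalty does better on well-conditioned signals, at the cost of masking weaker components.

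These results concern global or nearly global minimizers with complete Gaussian data. They do not cover smoothed losses, entrywise penalties, or the effect of stopping an algorithm early. The exponent $C_1$ from our proof is large, and we have not determined its best value.

# Appendices

## Appendix A. Auxiliary Results

Besides standard covering bounds, Dudley's inequality and Gaussian concentration (Vershynin, 2018), we use three published results.

- *Gel'fand–Naimark* (Bhatia, 1997, Theorem III.4.5). For every index set $F$, $\prod_{i\in F}\sigma_i(AB)\le\prod_{i\le|F|}\sigma_i(A)\prod_{i\in F}\sigma_i(B)$.
- *Hanson–Wright* (Vershynin, 2018, Theorem 6.2.1). For a standard Gaussian vector $g$, with probability at least $1-2e^{-x}$, $|\langle g,Ag\rangle-\operatorname{tr}A|\le C(\|A\|\sqrt x+\|A\|_{\rm op}x)$.
- *Warren's bound* (Warren, 1968; Goldberg and Jerrum, 1995). A list of $m\ge p$ real polynomials of degree at most $d$ in $p$ variables takes at most $(8edm/p)^p$ sign patterns in $\{-,0,+\}^m$.

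Slice rank is subadditive and does not increase under mode products. By telescoping, for projections $P_n$ the tensor $Z-\bigotimes_n(1-P_n)Z$ has slice rank at most $\sum_n\operatorname{rank}P_n$.

### Proof of Lemma 2

Split mode $N$ into the range and kernel of $P$. For a given sum $G+H$, the minimum of $\lambda_1\|G\|^2+\lambda_2\|H\|^2$ is $\|S\|^2$, where $S=(G+H)\times_N\Omega^{-1}$. Moreover $\mathbf U(G+H)=\mathbf VS$, and the minimum of $\|S\|^2$ subject to $\mathbf VS=Z$ is $\langle Z,K^+Z\rangle$. Completing the square gives (i).

For (ii), the Gel'fand–Naimark inequality shows that $(\sigma_i(V_N)/\omega_{N,i})_i$ is weakly log-majorized by $(\sigma_i(U_N))_i$. This implies weak majorization of the $q$-th powers, so $\tilde J(V)\le J(U)$. Equality holds when the right singular vectors of $V_N$ are the ordered eigenvectors of $\Omega$. We can arrange this by replacing $(V_N,S)$ with $(V_NO,\ S\times_NO^\top)$ for an orthogonal $O$, which changes neither $\mathbf VS$ nor (4). ∎

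**Lemma 10.** Let $R',s\ge1$ be integers and $x\ge0$. With probability at least $1-e^{-x}$, every $W$ of Tucker rank at most $R'$ and slice rank at most $s$ satisfies
$$
\langle E,W\rangle^2\le C\,(IR'+sR'^{\,N-1}+x)\,\|W\|^2 .
$$

*Proof.* We may assume $R'\le I$ and $\|W\|=1$. Project the slices of $W$ onto its mode spaces, and choose orthonormal bases that begin with the spans of the slice vectors. Then $W=\mathbf MS$, where each $M_n\in\mathbb R^{I\times R'}$ has orthonormal columns and the unit core $S$ is supported on $\{\min_ni_n\le s\}$. Covering the $M_n$ in operator norm and $S$ in Frobenius norm gives $\zeta$-nets of size at most $(C/\zeta)^{N(IR'+sR'^{N-1})}$. Apply Dudley's inequality and Gaussian concentration. ∎

The next lemma is a quantitative form of the fact that a diagonal tensor has full slice rank (Tao, 2016). Let $\mathcal I=\sum_{l\le k}e_l^{\otimes N}\in(\mathbb R^k)^{\otimes N}$ and $j=\lceil k/N\rceil$. Note that $j\ge r/(3N)$.

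**Lemma 11.** For $a\ge0$, matrices $M_n$ with $k$ rows, and any core $S$,
$$
a\le\|a\mathcal I-\mathbf MS\|+\|S\|\prod_n\sigma_j(M_n).
$$

*Proof.* Let $P_n$ project onto the first $j-1$ left singular vectors of $M_n$, and put $Q_n=1-P_n$. Then
$$
\|\mathbf Q\mathcal I\|^2\ge k-\sum_n\|\mathcal I\times_nP_n\|^2=k-N(j-1)\ge1,
$$
while $\|\mathbf Q\mathbf MS\|\le\|S\|\prod_n\sigma_j(M_n)$. The triangle inequality finishes the proof. ∎

## Appendix B. Analysis of the Lower Bound

We first show that a fit which leaves $j$ slices unshrunk, and has nearly optimal subspaces, must have large error. We then show that any accurate DCOT estimator would be such a fit.

Put $B=C_0\sqrt{IR^N}$. By Lemma 10 and Gaussian concentration, we can choose $C_0\ge1$ so that $B\ge2\sqrt D$ and the event
$$
\mathcal E_0=\big\{\|E\|\le I^N,\ \text{ and }\ \|\mathbf\Pi E\|\le B/2\text{ for all orthogonal projections }\Pi_n\text{ of rank}\le R\big\}
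$$
has probability at least $1-2e^{-D}$. We take $I$ sufficiently large throughout.

### B.1 A Uniform Bound for Rotated Quadratic Forms

For an operator $0\preceq A\preceq1$ and a tensor $w$, define
$$
f_{A,w}(g)=\langle g,Ag\rangle-2\langle w,g\rangle,\qquad d_{A,w}(g)=\|Ag-w\|^2 .
$$

**Lemma 12.** Fix $A$ and $w$ supported on $\bigotimes_n\mathcal V_n$, where $\dim\mathcal V_n\le2R$, and fix $\zeta\in(0,1]$. With probability at least $1-2e^{-D}$, for all orthogonal $O_1,\dots,O_N$, the inequality $d_{A,w}(\mathbf O^\top E)\le\zeta D$ implies
$$
\|A\|^2+\|w\|^2\le CD\qquad\text{and}\qquad f_{A,w}(\mathbf O^\top E)\le\operatorname{tr}A+C\zeta^{1/3}D .
$$

*Proof.* Drop the subscripts and put $v^2=\|A\|^2+\|w\|^2$. For contractions $M_n,M_n':\mathbb R^I\to\mathcal V_n$, consider
$$
\langle\mathbf ME,A'\mathbf M'E\rangle-\mathbb E\langle\mathbf ME,A'\mathbf M'E\rangle\qquad\text{and}\qquad\langle w',\mathbf ME\rangle,
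$$
with $A'\in\{A,A^2\}$ and $w'\in\{w,Aw\}$. These expressions are multilinear in the matrices. The supremum of each in absolute value is therefore at most twice its maximum over a product of $1/(4N)$-nets in operator norm, which has $e^{CIR}$ points. By Hanson–Wright and the Gaussian tail bound, all four suprema are at most $C(v\sqrt D+D)$ with probability at least $1-e^{-D}$.

Take $M_n=M_n'$ to be $O_n^\top$ followed by the projection onto $\mathcal V_n$. Then $f(\mathbf O^\top E)-\operatorname{tr}A$ and $d(\mathbf O^\top E)-v^2$ are linear combinations of the expressions above. Both are bounded by $C(v\sqrt D+D)$. By multilinearity, both are also Lipschitz in the $M_n$, in operator norm, with a constant of this order. If $d(\mathbf O^\top E)\le D$ for some $\mathbf O$, it follows that $v^2\le CD$, and the Lipschitz constants are then at most $CD$.

For a standard Gaussian $g$ and $\theta>0$, we claim that
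$$
\mathbb E\exp\{\theta(f(g)-\operatorname{tr}A)-2\theta^2d(g)\}\le1 .
$$
This is a case of the infimum-convolution inequality (Maurey, 1991; Bobkov and Götze, 1999), and it can be checked directly. In an eigenbasis of $A$, put $x=\theta A_{ii}\ge0$, $y=\theta w_i$ and $p=1-2x+4x^2$. The $i$-th coordinate contributes the factor
$$
p^{-1/2}e^{-x}\exp\{2y^2(2x-1)^2/p-2y^2\}.
$$
This is at most one, because $p\ge e^{-2x}$ and $p\ge(2x-1)^2$.

Take $\theta=\zeta^{-1/2}$. Apply Markov's inequality on a $\zeta$-net of the tuples $(M_n)$ that arise from orthogonal matrices; the net has at most $(C/\zeta)^{2NIR}$ points. With probability at least $1-e^{-D}$, every net point satisfies
$$
f-\operatorname{tr}A\le2\theta d+CD\log(C/\zeta)/\theta .
$$
If $d(\mathbf O^\top E)\le\zeta D$, passing to the nearest net point changes $f$ and $d$ by at most $C\zeta D$. Hence $f(\mathbf O^\top E)-\operatorname{tr}A\le C\sqrt\zeta\log(C/\zeta)D\le C\zeta^{1/3}D$. ∎

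### B.2 Unshrunk Slices Force a Large Error

From now on, $K=\bigotimes_n\rho_n$, where each $\rho_n$ is positive semidefinite of rank at most $R$, with eigenvalues $t_{n,1}\ge t_{n,2}\ge\cdots$. Write $t_{\mathbf i}=\prod_nt_{n,i_n}$. For a constant $\epsilon\in(0,1/16]$, call $K$ *leaky* if, for some mode $n$,
$$
t_{n,j}\prod_{m\ne n}t_{m,R}\ \ge\ \vartheta:=\frac{B^2}{\epsilon I}=\frac{C_0^2R^N}{\epsilon}.
$$

**Proposition 13.** There is an $\epsilon$, depending only on $N$, with the following property. Let $Z^*$ be supported on the first $r$ coordinates of every mode. With probability at least $1-e^{-cD}$, the event $\mathcal E_0$ holds, and every leaky $K$ and $Z\in\operatorname{ran}K$ with
$$
\ell_K(Z)\le L(\mathbf OK\mathbf O^\top)+\epsilon D\quad\text{for all orthogonal }O_1,\dots,O_N \tag{6}
$$
satisfy $\|Z-Z^*\|^2>\epsilon D$.

*Proof.* Let $\mathcal O$ be the group of products $\mathbf O$ of orthogonal matrices that fix $e_1,\dots,e_r$. These products fix $Z^*$. To each $K$ associate $A=K(1+K)^{-1}$ and $w=(1-A)Z^*$. This pair satisfies the support condition of Lemma 12. For $\mathbf O\in\mathcal O$, expanding gives
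$$
L(\mathbf OK\mathbf O^\top)=\langle Z^*,w\rangle+\|E\|^2-f_{A,w}(\mathbf O^\top E),\qquad
\|Z_{\mathbf OK\mathbf O^\top}-Z^*\|^2=d_{A,w}(\mathbf O^\top E). \tag{7}
$$

**Step 1: accurate rotations gain little.** Fix a leaky $K$, say with $n=1$. Let $\Pi_1$ project onto the first $j$ eigenvectors of $\rho_1$. For $m\ge2$, let $\Pi_m$ project onto the range of $\rho_m$, which has dimension $R$. Put
$$
A_0=(1-\mathbf\Pi)A,\qquad w_0=(1-\mathbf\Pi)w,\qquad\bar A=\mathbf\Pi+A_0,
$$
and write $\bar f=f_{\bar A,w}$ and $\bar d=d_{\bar A,w}$. We have $0\preceq\bar A-A\preceq\mathbf\Pi/\vartheta$. So on $\mathcal E_0$, at every $g=\mathbf O^\top E$,
$$
|\bar f-f_{A,w}|\le\epsilon I,\qquad\big|\bar d^{\,1/2}-d_{A,w}^{1/2}\big|\le\sqrt{\epsilon I}. \tag{8}
$$
Also,
$$
\bar f(g)=\|\mathbf\Pi(g-w)\|^2-\|\mathbf\Pi w\|^2+f_{A_0,w_0}(g),\qquad
\bar d(g)=\|\mathbf\Pi(g-w)\|^2+d_{A_0,w_0}(g).
$$
Apply Lemma 12 to $(\bar A,w)$ and to $(A_0,w_0)$. With probability at least $1-4e^{-D}$, the inequality $\bar d(\mathbf O^\top E)\le16\epsilon D$ implies
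$$
\|\bar A\|^2+\|w\|^2\le CD\qquad\text{and}\qquad\bar f(\mathbf O^\top E)\le\operatorname{tr}A_0+C\epsilon^{1/3}D. \tag{9}
$$

**Step 2: some rotation gains more.** Assume the first inequality in (9), which is deterministic. Let $p=\lfloor R/2\rfloor$ and $\mathcal W=\operatorname{span}(e_{r+1},\dots,e_I)$. The space $\bigotimes_{m\ne2}\operatorname{ran}\Pi_m$ has dimension $jR^{N-2}\ge R$; this is the essential use of $N\ge3$. Fix a $p$-dimensional subspace $\Xi$ of it, and let $\mathcal B=\mathcal W\otimes\Xi$, with $\mathcal W$ in mode 2.

The component $E_{\mathcal B}$ of the noise is an $(I-r)\times p$ Gaussian matrix, and $\dim(\mathcal W\cap\operatorname{ran}\Pi_2)\ge R-r\ge p$. As a function of $E_{\mathcal B}$, choose an orthogonal map $O_2^\top$ of $\mathcal W$ that carries the columns of this matrix into $\operatorname{ran}\Pi_2$. Use the identity on $\mathcal W^\perp$ and in the other modes.

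The resulting $\mathbf O\in\mathcal O$ preserves $\mathcal B$. Hence $\mathbf O^\top E=Y+E'$, where $Y\in\mathcal B\cap\operatorname{ran}\mathbf\Pi$, $\|Y\|^2\sim\chi^2_{(I-r)p}$, and $E'$ is standard Gaussian on $\mathcal B^\perp$ given $E_{\mathcal B}$. Changing the sign of $O_2$ on $\mathcal W$ if needed, we have $\langle w,Y\rangle\le0$. Since $\bar AY=Y$ and $Y\perp E'$,
$$
\bar f(\mathbf O^\top E)\ge\|Y\|^2+\bar f(E').
$$
The operator $A_0$ vanishes on $\mathcal B$, because $\mathcal B\subset\operatorname{ran}\mathbf\Pi+\ker K$. The trace of $\bar A$ compressed to $\mathcal B$ is thus at most $Rp\le jR^{N-1}/2$. The right side of the last display therefore has mean at least
$$
(I-r)p+\operatorname{tr}A_0+jR^{N-1}/2\ \ge\ \operatorname{tr}A_0+D/(6N).
$$
By Hanson–Wright and the Gaussian tail bound, it exceeds $\operatorname{tr}A_0+D/(12N)$ with probability at least $1-Ce^{-cD}$.

Choose $\epsilon$ so that $C\epsilon^{1/3}+3\epsilon<1/(12N)$, with $C$ as in (9). For each fixed leaky $K$, with probability at least $1-Ce^{-cD}$, we then have for all $\mathbf O\in\mathcal O$
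$$
\bar d(\mathbf O^\top E)\le16\epsilon D\quad\Longrightarrow\quad\bar f(\mathbf O^\top E)<\max_{\mathbf O'\in\mathcal O}\bar f(\mathbf O'^\top E)-3\epsilon D. \tag{10}
$$
If the first inequality in (9) fails, (10) holds vacuously by Step 1.

**Step 3: a finite family suffices.** Let $\mathcal K$ be the set of leaky $K$ with $\|w\|\le2I^N$. It is invariant under conjugation by $\mathcal O$.

After such a conjugation, each $\rho_n$ is supported on the first $I'=\min\{I,R+r\}$ coordinates. Write $\rho_n=W_n\operatorname{diag}(t_n)W_n^\top$ with $W_n$ orthogonal on $\mathbb R^{I'}$. By Householder reduction, there is a product $T_n$ of $r$ matrices $1-2hh^\top$, with $h\in\mathbb R^{I'}$ and $\|h\|\in\{0,1\}$, such that $T_n^\top e_l=W_n^\top e_l$ for $l\le r$. Then $W_nT_n^\top$ fixes $e_1,\dots,e_r$. A further conjugation thus gives $\rho_n=T_n\operatorname{diag}(t_n)T_n^\top$.

In this form, $1-A=\mathbf T\operatorname{diag}\big(1/(1+t_{\mathbf i})\big)\mathbf T^\top$. The entries of $A$ and $w$ are rational functions of at most $3NrR$ variables $(t,h)$. They have degree at most $I^C$ and the positive common denominator $\prod_{\mathbf i}(1+t_{\mathbf i})$. Comparing each entry with each multiple of $I^{-4N}$ in $[-2I^N,2I^N]$ gives at most $I^C$ polynomial signs.

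By Warren's bound, there are at most $e^{CrR\log I}$ sign patterns. Choose one representative for each pattern attained in $\mathcal K$. Since $D\ge IR+rR^2\ge rR\sqrt I$, a union bound shows that $\mathcal E_0$ holds, and (10) holds for all representatives, with probability at least $1-e^{-cD}$. On $\mathcal E_0$, two operators with the same pattern have values of $f$, and of $d^{1/2}$, that differ by at most $1$ at every $\mathbf O^\top E$.

**Step 4: conclusion.** On this event, suppose that $K$ is leaky, that (6) holds, and that $\|Z-Z^*\|^2\le\epsilon D$. By (3) and (6), $\|Z-Z_K\|^2\le\epsilon D$. Hence $\|AE-w\|^2=\|Z_K-Z^*\|^2\le4\epsilon D$, which gives $K\in\mathcal K$. Also, $L(K)$ is within $\epsilon D$ of its minimum over rotations.

Write $K=\mathbf OK_1\mathbf O^\top$, with $\mathbf O\in\mathcal O$ and $K_1$ in the form of Step 3, and pass to the representative of $K_1$. By (7) and (8), its functions satisfy
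$$
\bar d(\mathbf O^\top E)^{1/2}\le2\sqrt{\epsilon D}+1+\sqrt{\epsilon I}\le4\sqrt{\epsilon D},
$$
$$
\max_{\mathbf O'\in\mathcal O}\bar f(\mathbf O'^\top E)-\bar f(\mathbf O^\top E)\le\epsilon D+2(1+\epsilon I)\le3\epsilon D .
$$
This contradicts (10). ∎

### Proof of Theorem 4

Work on the event of Proposition 13, and suppose that $\|\hat Z-Z^*\|^2\le\epsilon D$. In each part we construct a leaky $K'$ such that $(K',\hat Z)$ satisfies (6), which is a contradiction.

We begin with an observation used in both parts. Let $\Sigma_1\in\mathbb R^{k\times I}$ select coordinates $1,\dots,k$. Suppose that $\|Z_K-Z^*\|\le\sqrt D\le B/2$ for some $K$. Let $\Lambda=X-Z_K=(1+K)^{-1}X$, and let $\Lambda_0$ be its projection onto $\operatorname{ran}K$. Then
$$
Z_K=K\Lambda_0,\qquad\|\Lambda_0\|\le B,\qquad\prod_nt_{n,j}\ge a/B-1. \tag{11}
$$
The second statement uses $\mathcal E_0$. The third is Lemma 11 with $M_n=\Sigma_1\rho_n$ and $S=\Lambda_0$.

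**Part (i).** Let $K$ belong to the minimizer, so that $\hat Z=Z_K$ and (11) holds. Recall that $b=8B$. Let $\Sigma_2$ select coordinates $k+1,\dots,2k$.

*Step 1: cheap directions.* The penalty is rotation invariant, so $L$ is stationary under rotations of $\rho_n$. Its differential in $\rho_n$ is $-\operatorname{tr}(M_n\,d\rho_n)$, where $M_n=\Lambda_{(n)}(\bigotimes_{m\ne n}\rho_m)\Lambda_{(n)}^\top$. Taking $d\rho_n=\Psi\rho_n-\rho_n\Psi$ for skew-symmetric $\Psi$ shows that $M_n$ commutes with $\rho_n$. Hence $\Gamma_n=\rho_nM_n$ is positive semidefinite, commutes with $\rho_n$, and is supported on its range. It follows that
$$
\Gamma_n=\hat Z_{(n)}\Lambda_{(n)}^\top=\hat Z_{(n)}(\Lambda_0)_{(n)}^\top .
$$
Choose a common eigenbasis of $\rho_n$ and $\Gamma_n$ in each mode. In these bases, the eigenvalues of $\Gamma_n$ are $g_{n,i}=\sum_{\mathbf i:\,i_n=i}t_{\mathbf i}\Lambda_{\mathbf i}^2$.

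Call an index *cheap* if $g_{n,i}\le\Theta:=72NRB^2$. Let $Q_n$ project onto the cheap eigenvectors, and put $\beta_n=\|Q_n\rho_n\|_{\rm op}$. Since $\|\Sigma_2\Gamma_n\|_{\rm op}\le(b+B)B=9B^2$,
$$
\|\Sigma_2(1-Q_n)\|_{\rm op}\le9B^2/\Theta=1/(8NR). \tag{12}
$$

*Step 2: a large product of eigenvalues.* We claim that, for some $n$,
$$
t_{n,j}\prod_{m\ne n}\beta_m\ge\xi:=\Big(\frac a{Rb}\Big)^{1/N}. \tag{13}
$$
We may assume $\xi\ge1$, by taking $C_1\ge1$. If $\prod_n\beta_n\ge1$, the product over $n$ of the left sides of (13) is at least $\prod_nt_{n,j}\ge a/b$, by (11). The claim follows in this case.

Suppose that $\prod_n\beta_n<1$. Put $F_n=\Sigma_2Q_n$, $T_n=F_n\Sigma_1^\top$ and $Y=a\mathbf T\mathcal I$. By (11), $\|\mathbf F\hat Z\|\le B$, so $\|\mathbf FZ^*\|\le2B$. We also have $\mathbf FZ^*=Y+b\bigotimes_n(F_n\Sigma_2^\top)\,\mathcal I$. By (12), each contraction $F_n\Sigma_2^\top$ is within $1/(8NR)$ of the identity. Therefore
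$$
\|Y+b\mathcal I\|\le2B+b/8\le b/2 .
$$
Thus $\|Y\|\le Rb$ and $\sigma_k(Y_{(n)})\ge b/2$ for all $n$. In particular, every $T_n$ is invertible. Lemma 11, with the matrices $T_n^{-1}$ and core $Y$, gives a mode $n$ with $\sigma_j(T_n^{-1})\ge\xi$.

Now apply $\Sigma_1$ in mode $n$ and $F_m$ in each other mode, and unfold along mode $n$. Applied to $Z^*$, this gives $T_n^{-1}Y_{(n)}$, whose $j$-th singular value is at least $\xi b/2=4\xi B$. Applied to $\hat Z=K\Lambda_0$, it gives a matrix whose $j$-th singular value is at most $Bt_{n,j}\prod_{m\ne n}\beta_m$. The two matrices differ by at most $B/2$ in norm. This proves (13).

*Step 3: redistributing the spectrum.* Set
$$
\delta=\frac{\epsilon I}{2N^2\Theta},\qquad\eta=\kappa^{-2}\Big(\frac{q\delta}{2R}\Big)^{2/q}.
$$
For each $m\ne n$, (13) gives $\beta_m>0$. So there is a cheap index $i_m^*\le R$ with $t_{m,i_m^*}=\beta_m$. Keep all eigenvectors, leave $\rho_n$ unchanged, and define $K'$ by
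$$
t'_{m,i_m^*}=(1-\delta)\beta_m,\qquad t'_{m,i}=\max\{t_{m,i},\eta\beta_m\}\quad(i\le R,\ i\ne i_m^*).
$$
Then $t'_{m,i}\ge\eta\beta_m$ for all $i\le R$. By (13), $K'$ is leaky as soon as $\eta^{N-1}\xi\ge\vartheta$. The numbers $\vartheta$, $1/\delta$ and $1/\eta$ do not depend on $I$, and each is at most a power of $\kappa R$ with exponent depending only on $N$ and $q$. This fixes $C_1$.

The change does not increase the penalty. In mode $m$, put $y_i=(\sqrt{t_{m,i}}/\omega_{m,i})^q$, and define $y'$ in the same way from $t'$. The entry $y_{i_m^*}$ drops by at least $(q\delta/2)y_{i_m^*}$. The new values of all raised entries add up to at most $R(\kappa\sqrt\eta)^qy_{i_m^*}=(q\delta/2)y_{i_m^*}$.

Consequently, the sum over an index set containing $i_m^*$ does not increase. If a set omits $i_m^*$ and contains a raised index, exchange that index for $i_m^*$. The $y$-sum over the new set is at least the $y'$-sum over the old one. Sums over all other sets are unchanged. So $y'$ is weakly majorized by $y$.

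Factors with singular values $\sqrt{t'_{m,i}}/\omega_{m,i}$, aligned with $\Omega$ in mode $N$, realize $K'$ and all its rotations. By Assumption A, their penalty is at most $\tilde J(V)\le J(U)$. Optimality gives $L(K)\le L(\mathbf OK'\mathbf O^\top)$ for all $\mathbf O$.

Finally, $t'_{\mathbf i}\ge t_{\mathbf i}$ unless $i_m=i_m^*$ for some $m\ne n$, and $t'_{\mathbf i}\ge(1-\delta)^Nt_{\mathbf i}$ always. Since $\hat Z_{\mathbf i}=t_{\mathbf i}\Lambda_{\mathbf i}$,
$$
\ell_{K'}(\hat Z)-L(K)=\sum_{t_{\mathbf i}>0}t_{\mathbf i}\Lambda_{\mathbf i}^2\Big(\frac{t_{\mathbf i}}{t'_{\mathbf i}}-1\Big)\le2N\delta\sum_{m\ne n}g_{m,i_m^*}\le\epsilon I .
$$
So (6) holds. The event we used does not depend on $J$, $P$, $\lambda_1$ or $\lambda_2$, which proves (i).

**Part (ii).** Raise each of the $R$ singular values of every $V_n$ to at least $\eta$, keeping the singular vectors. This moves each $U_n$ by at most $\eta\max\{1,\|\Omega^{-1}\|_{\rm op}\}$ in operator norm. By uniform continuity, there is an $\eta>0$, independent of $a$ and of the point, for which $J$ increases by at most $1$.

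Let $K'\succeq K$ be the new operator. Near-optimality and rotation invariance give
$$
\ell_{K'}(\hat Z)\le\ell_K(\hat Z)\le L(\mathbf OK'\mathbf O^\top)+2\qquad\text{for all }\mathbf O .
$$
Hence (6) holds. By (3), $\|Z_{K'}-\hat Z\|^2\le2$, so (11) applies to $K'$. Some mode therefore has $t'_{n,j}\ge(a/B-1)^{1/N}$. Since $t'_{m,R}\ge\eta^2$ for every $m$, the operator $K'$ is leaky when $a$ is large. ∎

## Appendix C. Analysis of the Two DCOT Penalties

Write $\Delta=\hat Z-Z^*$, and let $\Pi_n$ project onto the column space of $Z^*_{(n)}$.

### Proof of Theorem 6

We adapt the block decomposition and the grouping of singular values of Recht et al. (2010), applying them to the factors.

Put $(\nu_0,\nu)=(IR,R^{N-1})$ if $N\ge3$, and $(\nu_0,\nu)=(0,I)$ if $N=2$. Apply Lemma 10 with $x=I+s$ for every $s\ge1$. Use $R'=2R$ if $N\ge3$. If $N=2$, slice rank equals rank, and we use $R'=\min\{s,I\}$. With probability at least $1-e^{-I}$,
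$$
\langle E,W\rangle\le\mu_s\|W\|,\qquad\mu_s^2=C(\nu_0+s\nu), \tag{14}
$$
for all $s$ and all $W$ of Tucker rank at most $2R$ and slice rank at most $s$.

Let $\hat Z=\mathbf VS$ minimize (4). Here $\tilde J=\sum_n\phi_n(V_n)$, where $\phi_n$ is a weighted sum of singular values with weights in $[\lambda_3/\kappa,\lambda_3]$. Let $P_n$ project onto the row space of $\Pi_nV_n$, and set
$$
V_n'=V_n(1-P_n),\qquad S'=\bigotimes_n(1-P_n)\,S,\qquad T=\|S'\|^2+\frac{\lambda_3}\kappa\sum_n\|V_n'\|_* .
$$
The matrices $\Pi_nV_n=\Pi_nV_nP_n$ and $V'_n=(1-\Pi_n)V_n(1-P_n)$ are the diagonal blocks of $V_n$. So $\|V_n\|_*\ge\|\Pi_nV_n\|_*+\|V_n'\|_*$. Since also $\sigma_i(\Pi_nV_n)\le\sigma_i(V_n)$ for all $i$,
$$
\|S\|^2+\sum_n\phi_n(V_n)\ \ge\ \|\mathbf PS\|^2+\sum_n\phi_n(\Pi_nV_n)+T. \tag{15}
$$

The tensor $Z^*=\mathbf\Pi\hat Z-\mathbf\Pi\Delta$ has a factorization with factors $[\Pi_nV_n,\ 2\Pi_n]$ and block diagonal core $\mathbf PS\oplus(-2^{-N}\Delta)$. These factors have rank at most $r$. Their singular value decompositions reduce them to $R$ columns without increasing the norm of the core. Appending $2\Pi_n$ decreases no singular value and adds at most $2r$ to the trace norm, so it adds at most $2\lambda_3r$ to $\phi_n$. Comparing objectives and using (15), we get
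$$
\tfrac12\|\Delta\|^2+T\le2\langle E,\Delta\rangle+2N\lambda_3r. \tag{16}
$$

Let $m=r+\lceil\kappa T/\lambda_3\rceil$, so that $\sigma_i(V_n')\le m/i$. For $l\ge0$, obtain $Y_l$ from $\mathbf V'S'$ by deleting the largest $2^lm$ singular values of every $V'_n$. Then $\|Y_l\|\le2^{-lN}\sqrt T$, and $Y_l=0$ for large $l$. The difference $Y_l-Y_{l+1}$ has slice rank at most $N2^lm$. The tensor
$$
\Delta-Y_0=\mathbf V(S-S')-Z^*+(\mathbf V'S'-Y_0)
$$
has slice rank at most $Nr+r+Nm\le3Nm$. All these tensors have Tucker rank at most $2R$. By (14),
$$
\langle E,\Delta\rangle\le\mu_{3Nm}(\|\Delta\|+\sqrt T)+2\sqrt T\sum_{l\ge0}2^{-lN}\mu_{N2^lm}\le C\mu_m(\|\Delta\|+\sqrt T).
$$
Insert this in (16) and apply the arithmetic–geometric mean inequality. For a constant $C'$ that does not depend on $\lambda_3$,
$$
\|\Delta\|^2+T\le C'(\nu_0+r\nu+\lambda_3r)+C'\kappa\nu\,T/\lambda_3 .
$$
The choice $\lambda_3=C'\kappa\nu$ cancels $T$ and proves the theorem. ∎

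### Proof of Theorem 9

Put $|S|=\|S\times_N\Omega^{-1}\|$, $\mu=\sqrt{\lambda_3}$, and
$$
\tau(Z)=\min\Big\{|S|\prod_n\|U_n\|:\ Z=\mathbf US\Big\}.
$$
Eliminate the second core as in Lemma 2, and optimize the scale of the factors. This shows that $\hat Z$ minimizes $\|X-Z\|^2+2\mu\tau(Z)$ over tensors of Tucker rank at most $R$.

**Part (i).** Here $\|S\|/\kappa\le|S|\le\|S\|$, and $r_n=\operatorname{rank}\Pi_n\le\chi^2$. By Lemma 10, with probability at least $1-e^{-I}$, we have $|\langle E,W\rangle|\le\gamma:=C\sqrt I$ for all unit rank-one $W$. Expanding in singular vectors then gives $|\langle E,\mathbf MS\rangle|\le\gamma\|S\|\prod_n\|M_n\|$ for all $M_n$ and $S$.

Write $\hat Z=\mathbf US$ with $\|U_n\|=1$ and $|S|=\tau(\hat Z)$. Put $\alpha=\max_n\|(1-\Pi_n)U_n\|$ and $Y=\mathbf\Pi\hat Z$. Then $\tau(Y)\le(1-\alpha^2/2)\tau(\hat Z)$.

Split $\Delta$ into $2^N$ terms by applying $\Pi_n$ or $1-\Pi_n$ in each mode. A term with at least two complementary projections contains no part of $Z^*$, and contributes at most $\gamma\kappa\alpha^2\tau(\hat Z)$ to $\langle E,\Delta\rangle$. Each other term is a sum of at most $\chi^{2N}$ orthogonal rank-one tensors, and contributes at most $\gamma\chi^N\|\Delta\|$. Take $\mu=2^{N+1}\kappa\gamma$, which fixes $C_3$. Comparing the objectives at $\hat Z$ and $Z^*$ gives
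$$
\|\Delta\|^2\le C\gamma\chi^N\|\Delta\|+2\mu\,(\tau(Z^*)-\tau(Y)).
$$

It remains to show that $\tau(Z^*)-\tau(Y)\le(2\kappa\chi^{N+1})^N\|\Delta\|$. A factorization with orthonormal nonzero columns gives $\tau(Z^*)\le\chi^N\|Z^*\|=\chi^{N+1}s$. We may therefore assume that $\|\Delta\|<s/2$ and $\tau(Y)<\tau(Z^*)$.

Take an optimal factorization $Y=\mathbf U'S'$ with $\|U'_n\|=1$ and $U'_n=\Pi_nU'_n$. Since $\|Y-Z^*\|\le\|\Delta\|$,
$$
s/2\le\sigma_{r_n}(Y_{(n)})\le\sigma_{r_n}(U_n')\|S'\|\le\sigma_{r_n}(U'_n)\,\kappa\chi^{N+1}s .
$$
Thus $U_n'$ maps onto $\operatorname{ran}\Pi_n$, and its pseudoinverse has operator norm at most $2\kappa\chi^{N+1}$. The factorization $Z^*=\mathbf U'\big(S'+\mathbf U'^+(Z^*-Y)\big)$ gives the required bound. Hence $\|\Delta\|\le C(\kappa\chi^N)^{N+1}\sqrt I$.

**Part (ii).** Let $\omega=\|\Omega\|_{\rm op}$. We have $|S|\ge\|S\|/\omega$, with equality for a suitable rank-one core. So $\omega\tau(ae_1^{\otimes N})\le a$.

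By Hölder's inequality for singular values, the Schatten-$2/3$ quasi-norm of a product of three matrices is at most the product of their Frobenius norms. Apply this to $Z_{(1)}=U_1S_{(1)}(\bigotimes_{n\ge2}U_n)^\top$. With $\sigma_i=\sigma_i(Z_{(1)})$,
$$
\omega\tau(Z)\ge(\sigma_1^{2/3}+\sigma_2^{2/3})^{3/2}\ge\sigma_1+\tfrac32\sigma_1^{1/3}\sigma_2^{2/3}.
$$
If $a\ge b$ and $\|\Delta\|\le b/2$, then $\hat Z$ has $\sigma_1\ge a-b/2\ge a/2$ and $\sigma_2\ge b/2$. Comparing its objective with that of $ae_1^{\otimes N}$ yields
$$
\frac{2\mu}\omega\Big(\tfrac34a^{1/3}b^{2/3}-\tfrac b2\Big)\le(b+\|E\|)^2 .
$$
The probability of this event tends to zero as $a\to\infty$. ∎
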